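\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KAN}{\mathrm{KAN}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\peb}{\operatorname{peb}}
\newcommand{\spn}{\operatorname{span}}

\title{The Exact Width of Smooth Kolmogorov--Arnold Network Representations of Composite Functions}
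\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a Kolmogorov--Arnold Network (KAN) must be to represent a composite function $f:[0,1]^n\to\R$, $n\ge2$, exactly, when its depth is unrestricted and its edges are arbitrary smooth functions. First, every computation tree over $\{+,-,\times,\sin,\cos,\exp\}$ has a representation of width $n+2$, whatever its size. Second, no such bound survives the addition of the GELU, the error function, or any differentially transcendental analytic function. For almost all weights, a perceptron with such an activation and $h\ge2$ hidden layers of $m\ge n$ neurons has minimal KAN width exactly $\min\{m,n+h\}$. Hence every additional unit of width yields functions that no amount of depth can supply. Third, the worst-case width for $N$ operations lies between $\log_2N-3$ and $n+\log_2(N+1)+1$ for trees, and is $\Theta(n+N/\log N)$ when subexpressions may be shared. Fourth, a network of fixed depth that is too narrow can reach error $\varepsilon$ only if derivatives of its edges grow like a power of $1/\varepsilon$. This answers, for smooth edges, the width question raised by Tankman (2026). The lower bounds rest on a commutator argument in differential algebra, which forces every smooth KAN for $f$ to play a pebble game on the gates of $f$.
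\end{abstract}

\section{Introduction}
\label{sec:intro}

The approximation theorem of Liu et al.\ \cite{liu} for Kolmogorov--Arnold Networks assumes that the target is \emph{exactly} a KAN of the chosen shape with \emph{smooth} edges. It concludes that spline edges converge at the univariate rate. One therefore needs to know which shapes carry a smooth representation of a given function. Tankman \cite{tankman} turns a computation tree with $N$ internal nodes into a KAN of width $O(n+N)$, and leaves open both whether this can be reduced and whether there is a matching lower bound.

For continuous edges there is no obstruction. Kolmogorov's formula \cite{kolmogorov}
\begin{equation}
\label{eq:KA}
f(x)=\sum_{q=0}^{2n}\Phi_q\Bigl(\sum_{p=1}^n\varphi_{q,p}(x_p)\Bigr)
\end{equation}
can be evaluated one summand at a time in width $n+2$. Deep KANs were proposed in the hope that extra layers would restore the smoothness that \eqref{eq:KA} lacks. So the question behind the width bound is this: if $f$ has some smooth representation, does it have one whose width depends on $n$ alone? We show that the answer is yes for the operations used in \cite{tankman} and no in general, and we find the width that is needed.

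\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item For the standard operations we replace $O(n+N)$ by $n+2$ (Theorem~\ref{thm:narrow}).
\item We isolate a property of an activation, \emph{rigidity}, under which its gates cannot be bypassed by any choice of smooth edges (Proposition~\ref{prop:derivation}).
\item For rigid activations we compute the minimal width of perceptrons exactly, and the worst-case width of trees and circuits up to constants (Theorem~\ref{thm:main}, Corollary~\ref{cor:worst}). In particular the width hierarchy of smooth KANs is strict at every level, already for two inputs.
\item We derive a quantitative obstruction to stable approximation (Corollary~\ref{cor:stable}).
\end{enumerate}

\paragraph{Related work.} Earlier results suggest that depth can always replace width. Width $n+O(1)$ suffices for universal approximation \cite{kidger}, and every ReLU network can be rewritten exactly in width $n+3$ \cite{hanin}. The cost of narrowing was raised in \cite{lu} and shown to be polynomial, for approximation, in \cite{vardi}; see \cite{stier} for recent serialisation results. The classical lower bounds of Ostrowski \cite{ostrowski} and Vitushkin \cite{vitushkin} concern functions that have no superposition of the required regularity at all, and the differential constraints of \cite{farhoodi} concern one fixed architecture. We know of no earlier lower bound beyond $n+O(1)$ on the width of a representable function that holds at every depth.

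Pebbling lower bounds go back to Paterson and Hewitt \cite{paterson}, whose programs treat the gates as uninterpreted symbols. A KAN may instead mix intermediate values arithmetically and use edges tailored to the target. Theorem~\ref{thm:narrow} exploits this freedom in the manner of Barrington \cite{barrington} and Ben-Or and Cleve \cite{benor}. Our lower bound borrows four ideas: Jacobian ranks as a measure of information in smooth computation \cite{abelson}, derivations as a tool for functional transcendence \cite{ax}, the iterated-commutator argument for subdirect products of groups \cite{bridson}, and the reduction of a family of planes to lines by generic relations \cite{lovasz}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{KAN definition}

\begin{definition}
A \emph{KAN} of depth $L$ has layer sizes $n_0=n,n_1,\dots,n_L=1$, edge functions $\varphi_{l,i,j}:\R\to\R$, and neurons
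\begin{equation}
\label{eq:kan}
z_{0,p}=x_p,\qquad z_{l+1,j}=\sum_{i=1}^{n_l}\varphi_{l,i,j}(z_{l,i}).
\end{equation}
Its output is $z_{L,1}$ and its \emph{width} is $\max_ln_l$. It is \emph{smooth} if all edges are $C^\infty$. We write $\wid(f)$ for the least width of a smooth KAN, of any depth, that equals $f$ on $[0,1]^n$.
\end{definition}

We regard the neurons of a layer as registers. One layer can apply any affine map to them, or add a univariate function of one register to another.

The lower bounds hold in a more permissive model. Fix $x^0\in\R^n$ and let $\mathcal O=\CC[[x-x^0]]$. A \emph{formal KAN} at $x^0$ has edges in $t\,\CC[[t]]$, inputs $z_{0,p}=x_p-x^0_p$, and neurons in $\mathcal O$ given by the recursion in \eqref{eq:kan}. It \emph{represents} $f$ if its output is the Taylor series of $f-f(x^0)$. Taylor expansion turns a smooth KAN that equals $f$ near $x^0$ into a formal KAN of the same shape representing $f$.

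\subsection{Definitions for the main theorem}

A \emph{computation tree} has coordinates or real constants at its leaves and operations at its internal nodes. A \emph{circuit} is defined in the same way, except that a node may be used several times.

\begin{definition}[$\sigma$-networks]
\label{def:net}
Let $\sigma:\R\to\R$ be real-analytic. A \emph{$\sigma$-network} has a finite ordered set $\mathcal V$ of \emph{gates}, affine functions $\ell_v,\ell$, and real weights, and computes
\[
g_v=\ell_v(x)+\sum_{v'<v}c_{vv'}\,\sigma(g_{v'}),\qquad f=\ell(x)+\sum_vc_v\,\sigma(g_v).
\]
It is \emph{layered of height $h$} if its gates form consecutive levels $1,\dots,h$ with
\[
g^{(1)}=W_1x+b_1,\qquad g^{(k)}=W_k\,\sigma(g^{(k-1)})+b_k\quad(2\le k\le h+1),\qquad f=g^{(h+1)}.
\]
We use three families.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An \emph{$(m,h)$-perceptron} is a layered network with $m$ gates on each level.
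\item A \emph{binary tree network} is a layered network with $2^{h+1-k}$ gates on level $k$, in which, for $k\ge2$, row $j$ of $W_k$ is nonzero exactly in columns $2j-1$ and $2j$.
\item Let $G$ be a directed acyclic graph with in-degrees at most $2$ and one sink. A \emph{graph network on $G$} has two gates $a^+,a^-$ for each vertex $a$, with
\[
g_{a^\pm}=\ell_{a^\pm}(x)+\sum_{b\to a}o_b,\qquad o_a=\sigma(g_{a^+})+\sigma(g_{a^-}),\qquad f=o_{\mathrm{sink}}.
\]
\end{enumerate}
\end{definition}

Throughout, \emph{gates} belong to the target and \emph{neurons} belong to the KAN that represents it.

\begin{definition}[Pebbling number]
A pebble may be put on a vertex of $G$ when all its predecessors carry pebbles, and may be removed at any time. The least number of pebbles that suffices to reach the sink from the empty position is $\peb(G)$.
\end{definition}

\begin{definition}[Rigid activation]
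\label{def:rigid}
The function $\sigma$ is \emph{rigid} if the following holds. There is a field $\mathcal M\supset\CC(t)$ of meromorphic functions on a connected complex neighbourhood of $\R$, containing $\sigma$ and closed under $d/dt$. There are derivations $A,B$ of $\mathcal M$ that vanish on $\CC(t)$, commute with $d/dt$, and satisfy
\[
[A,B]=B,\qquad B\sigma\ne0 .
\]
\end{definition}

The model case is the Gaussian distribution function $\Phi$. Its algebraic differential equations are preserved by rescaling $\Phi$ and by adding a constant to it, and these two symmetries do not commute. Section~\ref{sec:verify} gives the details and further examples.

\section{A gate-adapted derivation}
\label{sec:derivation}

Suppose a KAN computes the same function as a $\sigma$-network. We would like to differentiate its neurons with respect to a perturbation of one gate, although the KAN is given to us only for the unperturbed target. This section constructs an algebraic substitute for that derivative. Let $n\ge2$.

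Embed the fraction field of $\mathcal O$, with its derivations $\partial_1,\dots,\partial_n$, in a \emph{differentially closed} field $\KK$. This means that a finite system of polynomial differential equations over $\KK$ has a solution in $\KK$ whenever it has one in an extension field with commuting derivations. Such an embedding exists \cite{mcgrail}. Put $\nabla a=(\partial_pa)_p$ and $\mathcal T=\sum_p\KK\partial_p$.

For $z\in\KK$ with $\nabla z\neq0$, let $\KK_z$ be the subfield of all $a$ such that $\nabla a=a'\,\nabla z$ for some $a'\in\KK$. These are the functions of $z$. Equality of mixed partials gives $\partial_qa'\,\partial_pz=\partial_pa'\,\partial_qz$, so $a'\in\KK_z$. For a derivation $D$ of $\KK$, define its \emph{chain-rule defect along $z$} by
\[
D^za=Da-a'\,Dz\qquad(a\in\KK_z).
\]
Elements of $\mathcal T$ have zero defect. Let $\mathfrak D$ be the Lie algebra of derivations of $\KK$ that vanish on $\CC(x)$ and commute with every $\partial_p$.

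\begin{lemma}[Defects respect brackets]
\label{lem:bracket}
For $D\in\mathfrak D$, the map $D^z$ sends $\KK_z$ to itself. For $D_1,D_2\in\mathfrak D$ we have $[D_1,D_2]^z=[D_1^z,D_2^z]$.
\end{lemma}

\begin{proof}
We compute $\nabla(D^za)=D(a'\nabla z)-\nabla(a'Dz)=(Da'-a''Dz)\nabla z$. Hence $D^za\in\KK_z$ and $(D^za)'=D^z(a')$. Applying $D_1$ to $D_2a=D_2^za+a'D_2z$ gives
\[
D_1D_2a=D_1^zD_2^za+\bigl\{(D_2^za')D_1z+(D_1^za')D_2z+a''D_1z\,D_2z\bigr\}+a'D_1D_2z .
\]
The expression in braces is symmetric in $D_1,D_2$ and cancels in the commutator.
\end{proof}

The next fact is standard in differential algebra (compare \cite[Chapter~0]{kolchin}). We prove it in the form we need.

\begin{lemma}[Extension]
\label{lem:extend}
Let $\delta_1,\dots,\delta_n$ be a commuting $\KK$-basis of $\mathcal T$, and let $E\subset\KK$ be a subfield stable under the $\delta_i$. Every derivation $D:E\to\KK$ commuting with the $\delta_i$ extends to a derivation of $\KK$ commuting with them.
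\end{lemma}

\begin{proof}
By Zorn's lemma it suffices to extend $D$ to the field generated over $E$ by $\mathbf a=(\delta^\alpha a)_\alpha$, for one $a\in\KK$. By the usual criterion for extending derivations, an extension with $D\delta^\alpha a=\delta^\alpha b$ exists provided that
\begin{equation}
\label{eq:ext}
Q^D(\mathbf a)+\sum_\alpha\frac{\partial Q}{\partial Y_\alpha}(\mathbf a)\,\delta^\alpha b=0
\end{equation}
for each $Q\in E[(Y_\alpha)_\alpha]$ with $Q(\mathbf a)=0$. Here $Q^D$ is obtained by applying $D$ to the coefficients. Such an extension commutes with the $\delta_i$, since it does so on generators. The equations \eqref{eq:ext} are linear in $b$. Finitely many of them imply the rest, because $\KK[\delta]\oplus\KK$ is a Noetherian module over the ring $\KK[\delta]$ of differential operators.

We first solve them in a larger field. The Taylor map $\Theta(c)=\sum_\beta(\delta^\beta c)s^\beta/\beta!$ embeds $(\KK,\delta_i)$ in $(\operatorname{Frac}\KK[[s_1,\dots,s_n]],\partial/\partial s_i)$. Extend $D$ to any derivation of $\KK$, which is possible in characteristic zero, and let $\widehat D$ act on $\KK[[s]]$ by applying this extension to coefficients. Then $\widehat D$ commutes with each $\partial/\partial s_i$, and $\widehat D\Theta=\Theta D$ on $E$. Applying $\widehat D\Theta$ to $Q(\mathbf a)=0$ shows that $b=\widehat D\Theta(a)$ solves \eqref{eq:ext}.

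Finally, write $\partial_p=\sum_ic_{pi}\delta_i$. These formulas extend the $\partial_p$ to the larger field. The extensions commute, because the coefficients of their commutators are elements of $\KK$ that vanish. So differential closedness gives a solution $b\in\KK$.
\end{proof}

If $g\in\mathcal O$ is nonconstant with real constant term, then substitution $a\mapsto a(g)$ embeds the field $\mathcal M$ of Definition~\ref{def:rigid} in $\KK_g$.

\begin{proposition}[Gate-adapted derivation]
\label{prop:derivation}
Let $\sigma$ be rigid and let $g$ be as above. Let $z_1,\dots,z_q\in\mathcal O$ be such that $\nabla g$ and $\nabla z_j$ are linearly independent over $\KK$ for each $j$. Then $\KK$ has a derivation $D$, vanishing on $\CC(x)$, with
\[
D^{z_1}=\dots=D^{z_q}=0,\qquad D\bigl(\sigma(g)\bigr)=\sigma'(g)\,Dg+1 .
\]
\end{proposition}

\begin{proof}
We may assume $q\ge1$, by adding a suitable coordinate to the list.

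\emph{One function $z$.} Let $z$ be one of the $z_j$ and let $C\in\{A,B\}$. We construct $D\in\mathfrak D$ with $D^z=0$ and $D^g(a(g))=(Ca)(g)$ for all $a\in\mathcal M$.

Complete $y_1=g$, $y_2=z$ by coordinates to a list $y_1,\dots,y_n$ with independent gradients. Let $\delta_i\in\mathcal T$ be the dual basis, so that $\delta_iy_j$ is $1$ for $i=j$ and $0$ otherwise. The commutators $[\delta_i,\delta_j]$ lie in $\mathcal T$ and annihilate all the $y_k$, so they vanish. On the copy of $\mathcal M$, the derivation $\delta_1$ acts as $d/dt$ and the others act as zero. On $\KK_z$, the derivation $\delta_2$ acts as $a\mapsto a'$ and the others act as zero.

Suppose $\sum_ic_i\,a_i(g)=0$, where $c_i\in\KK_z$ and the $a_i\in\mathcal M$ are linearly independent over $\CC$. Apply powers of $\delta_1$. Since the Wronskian of the $a_i$ is nonzero, all $c_i$ vanish. So the two fields generate a ring isomorphic to $\mathcal M\otimes_\CC\KK_z$. The map $C\otimes1$ is a derivation of this ring, hence of its fraction field, and commutes with the $\delta_i$. Extend it by Lemma~\ref{lem:extend} to a derivation $D_0$ of $\KK$. As $D_0g=0$ and $D_0$ vanishes on $\KK_z$, it has the required defects.

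Now put $D=D_0-\sum_p(D_0x_p)\partial_p$. It has the same defects and vanishes on $\CC(x)$. Because $D_0$ commutes with a basis of $\mathcal T$, each $[D,\partial_p]$ lies in $\mathcal T$. It annihilates all coordinates, so it is zero. Thus $D\in\mathfrak D$.

\emph{All $z_j$ together.} Let $B_1$ be the derivation just constructed for $(B,z_1)$, and let $A_j$ be the one for $(A,z_j)$. Set
\[
D=[A_q,[A_{q-1},\dots,[A_2,B_1]\dots]].
\]
For each $j$, one entry of this bracket has zero defect along $z_j$. So $D^{z_j}=0$ by Lemma~\ref{lem:bracket}. By the same lemma, $D^g$ acts on the copy of $\mathcal M$ as $[A,[A,\dots,[A,B]\dots]]=B$. Therefore $D^g(\sigma(g))=(B\sigma)(g)\neq0$, and dividing $D$ by this element of $\KK$ finishes the proof.
\end{proof}

The number $q$ is arbitrary. This is why the lower bounds below do not depend on the depth.

\section{Main theorem}
\label{sec:main}

\subsection{Narrow representations for standard operations}

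\begin{theorem}
\label{thm:narrow}
If $f$ is computed by a tree or circuit over $\{+,-,\times,\sin,\cos,\exp\}$, then $\wid(f)\le n+2$. If $\sin$ and $\cos$ do not occur, then $\wid(f)\le n+1$.
\end{theorem}

\begin{proof}
We keep $x\in[0,1]^n$ in $n$ registers and treat the other two as one complex register $y$. Call a map $y\mapsto T(x,y)$ \emph{realisable} if, for every compact $Y\subset\CC$, some composition of smooth KAN layers of width $n+2$ agrees with $(x,y)\mapsto(x,T(x,y))$ on $[0,1]^n\times Y$. Realisable maps are closed under composition. Let $\mathcal S$ be the set of continuous $F:[0,1]^n\to\CC$ such that $y\mapsto y+cF(x)$ is realisable for every $c\in\CC$. It is a complex vector space containing the constants and the functions $\log(1+x_p)$. We claim that
\begin{equation}
\label{eq:expclosed}
F\in\mathcal S\quad\Longrightarrow\quad e^F\in\mathcal S .
\end{equation}

The complex exponential maps the strip $0<\operatorname{Im}y<\pi/2$ onto the open first quadrant $\mathcal Q$. On compact subsets, it and its inverse each take two layers of width $2$:
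\begin{align*}
(a,b)&\mapsto(a+\log\cos b,\ a+\log\sin b)\mapsto(e^a\cos b,\ e^a\sin b),\\
(a,b)&\mapsto(a^2+b^2,\ \log b-\log a)\mapsto\bigl(\tfrac12\log(a^2+b^2),\ \arctan(b/a)\bigr).
\end{align*}
Each edge is used on a compact interval and can be extended smoothly to $\R$. For $H\in\mathcal S$ we can thus multiply $y$ by $e^{\pm H}$: take the logarithm, add $\pm H$, and exponentiate. This works on any compact set on which both $y$ and $e^{\pm H}y$ lie in $\mathcal Q$.

Suppose $|\operatorname{Im}H|\le\pi/8$ and let $\kappa=re^{i\pi/4}$. Given $Y$ and $c$, for large $r$ the four intermediate values in
\[
y\mapsto y+\kappa\mapsto e^{-H}(y+\kappa)\mapsto e^{-H}(y+\kappa)+c\mapsto y+\kappa+ce^H\mapsto y+ce^H
\]
lie in $\mathcal Q$. Hence $e^H\in\mathcal S$. It follows that $y\mapsto e^H(y+\kappa)-\kappa e^H=e^Hy$ is realisable. For general $F\in\mathcal S$, repeat this $M$ times with $H=\pm F/M$ and $M$ large. Then $y\mapsto e^{\pm F}y$ is realisable, and so is $y\mapsto e^F(e^{-F}y+c)=y+ce^F$. This proves \eqref{eq:expclosed}.

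Let $\mathcal R$ be the linear span of $\{e^F:F\in\mathcal S\}$. It is an algebra containing the constants and $x_p=e^{\log(1+x_p)}-1$. By \eqref{eq:expclosed} we have $\mathcal R\subset\mathcal S$, so $\mathcal R$ is closed under $F\mapsto e^{cF}$ and therefore under $\exp$, $\sin$ and $\cos$. Hence $f\in\mathcal S$. Start from $y=0$, add $f$, and output the real part.

Without $\sin$ and $\cos$, the same proof works with real scalars, one real register, $\mathcal Q=(0,\infty)$ and $\kappa=r$.
\end{proof}

\subsection{Rigid activations}

\begin{assumption}
\label{ass}
Let $n\ge2$ and let $f$ be computed by a $\sigma$-network with at least two gates.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item \emph{Rigidity.} The activation $\sigma$ is rigid.
\item \emph{Transversality.} For any two distinct gates $v,v'$, the gradients of $g_v$ and $g_{v'}$ are linearly independent at some point of $\R^n$.
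\end{enumerate}
\end{assumption}

By analyticity, (A2) makes these gradients independent over $\KK$, for every $x^0$. Section~\ref{sec:verify} shows that (A2) holds for almost all parameters in each of our three families.

\begin{theorem}[Exact width]
\label{thm:main}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $f$ is an $(m,h)$-perceptron with $m\ge n$ and $h\ge2$, and all minors of $W_1,\dots,W_{h+1}$ are nonzero, then
\[
\wid(f)=\min\{m,\ n+h\}.
\]
\item If $f$ is a binary tree network of height $h$, then $h+1\le\wid(f)\le n+h$.
\item If $f$ is a graph network on $G$, then $\frac14(\peb(G)-1)\le\wid(f)\le n+\peb(G)+1$.
\end{enumerate}
The lower bounds hold for formal KANs at any point, and hence for smooth KANs on any open set.
\end{theorem}

We prepare the proof with two lemmas. The first replaces the KAN by a game on subspaces.

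Let $U$ be the $\KK$-vector space with basis $\mathbf x_1,\dots,\mathbf x_n$ and $u_v$, $v\in\mathcal V$, and let $U_0=\spn(\mathbf x_p)_p$. With the notation of Definition~\ref{def:net}, put
\[
\gamma_v=\sum_p(\partial_p\ell_v)\mathbf x_p+\sum_{v'<v}c_{vv'}u_{v'},\qquad
\gamma_{\mathrm{out}}=\sum_p(\partial_p\ell)\mathbf x_p+\sum_vc_vu_v,\qquad
\Pi_v=\spn(\gamma_v,u_v).
\]

\begin{lemma}[Linearisation]
\label{lem:play}
Under Assumption~\ref{ass}, a formal KAN of width $w$ representing $f$ yields subspaces $V_0,\dots,V_T$ of $U$ with these properties.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item $V_0=U_0$ and $\gamma_{\mathrm{out}}\in V_T$.
\item Each step $t$ is either a \emph{discard}, meaning $V_{t+1}\subset V_t$, or a \emph{visit} to a gate $v$, meaning $V_t\cap\Pi_v\ne0$ and $V_{t+1}=V_t+\Pi_v$.
\item Each $V_t$ is a sum of at most $w$ subspaces, each of which is a line or one of the planes $\Pi_{v'}$. If step $t-1$ visits $v$, only planes with $v'\ge v$ are needed.
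\end{enumerate}
\end{lemma}

\begin{proof}
For each gate $v$, apply Proposition~\ref{prop:derivation} to $g_v$. As the list $z_j$, take all neurons and all $g_{v'}$ whose gradient is independent of $\nabla g_v$. By (A2) this includes every $g_{v'}$ with $v'\ne v$. Call the resulting derivation $D_v$, and define
\[
\xi(a)=\bigl(\nabla a,\ (D_va)_{v\in\mathcal V}\bigr)\in\KK^n\oplus\KK^{\mathcal V}.
\]
The map $\xi$ is $\CC$-linear and vanishes on $\CC$. Let $e_v$ be the unit vector indexed by $v$. Every $D_{v'}$ with $v'\neq v$ has zero defect along $g_v$, so
\begin{equation}
\label{eq:xi}
\xi(a)\in a'\,\xi(g_v)+\KK e_v\quad(a\in\KK_{g_v}),\qquad \xi(\sigma(g_v))=\sigma'(g_v)\,\xi(g_v)+e_v .
\end{equation}
The span of the vectors $\xi(x_p)$ and $\xi(\sigma(g_v))$ contains every $\xi(g_v)$, hence every $e_v$. These vectors therefore form a basis, which we identify with $\mathbf x_p$ and $u_v$. Then $\xi(g_v)=\gamma_v$ and $\xi(f)=\gamma_{\mathrm{out}}$, and \eqref{eq:xi} gives $\xi(\KK_{g_v})\subset\Pi_v$.

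Consider a neuron $z$ and an edge $\varphi$ leaving it. Say that $z$ has \emph{type $v$} if $\nabla z$ is a nonzero multiple of $\nabla g_v$. In that case $0\ne\xi(z)\in\Pi_v$ and $\xi(\varphi(z))\in\Pi_v$. If $z$ has no type, then either $z=0$ or all the $D_v$ have zero defect along $z$. In both cases $\xi(\varphi(z))=\varphi'(z)\xi(z)$.

Now start from $\sum_i\KK\xi(z_{l,i})$. Go through the neurons of layer $l$ that have a type, in decreasing order of type, and replace the line of each by its plane. Each replacement is a visit. The resulting space contains every $\xi(z_{l+1,j})$, so one discard leads to the span for layer $l+1$. Doing this for $l=0,\dots,L-1$ gives (P1)--(P3).
\end{proof}

For a layered network we measure how much of each level a subspace retains. Let $U_k$ be the span of the $u_v$ on level $k$, and for a set $S$ of gates let $U_S=\spn(u_v)_{v\in S}$. Extend scalars to $\FF=\KK(\lambda_v:v\in\mathcal V)$, where the $\lambda_v$ are indeterminates. For $1\le k\le h$ define an $\FF$-linear map $\rho_k$ into $U_k$ as follows. It is zero on $U_0,\dots,U_{k-1}$, it is the identity on $U_k$, and $\rho_ku_v=\lambda_v\rho_k\gamma_v$ for $v$ above level $k$. Images of subspaces are understood as $\FF$-spans. Put
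\[
R_k(t)=\rho_kV_t,\qquad d_k(t)=\dim R_k(t).
\]

\begin{lemma}[Rank descent]
\label{lem:rank}
For a layered network and a sequence as in Lemma~\ref{lem:play}, the following hold, where $r\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $R_k(0)=0$ and $d_k(t)\le w$. A visit to a gate $v$ on level $k$ gives $R_k(t+1)=R_k(t)+\FF u_v$. Every other step gives $R_k(t+1)\subset R_k(t)$.
\item Let $k\ge2$ and let $S$ be a set of gates on level $k-1$. Suppose any $r$ rows of $W_k$ stay independent when the columns in $S$ are deleted. Then every $\KK$-subspace $V\subset U$ with $\dim\rho_kV\ge r$ satisfies $\dim(\rho_{k-1}V+U_S)\ge r+|S|$.
\item Let $k\ge2$. Suppose any $r$ rows of $W_k$ stay independent when any one column is deleted. If $d_k(t)\ge r$, then $d_{k-1}(s)\ge r+1$ for some $s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The space $\rho_k\Pi_v$ is $0$, $\FF u_v$ or $\FF\rho_k\gamma_v$ according as $v$ is below, on or above level $k$. With (P3) this gives $d_k\le w$. Suppose step $t$ visits a gate $v$ above level $k$. Then $V_t$ contains a vector $\alpha\gamma_v+\beta u_v$ with $\alpha,\beta\in\KK$ not both zero. Its image is $(\alpha+\beta\lambda_v)\rho_k\gamma_v$, and $\alpha+\beta\lambda_v\ne0$. So $R_k(t)$ already contains $\rho_k\Pi_v$. The other assertions are immediate.

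(b) For $y\in U$ with component $y^{(k-1)}$ in $U_{k-1}$, the definitions give
\[
\rho_{k-1}y=y^{(k-1)}+\sum_{v\text{ on level }k}\lambda_v\,(\rho_ky)_v\,\gamma_v .
\]
If $y$ has coordinates in $\KK$, the coefficients $(\rho_ky)_v$ involve only indeterminates above level $k$. Choose $y_1,\dots,y_r\in V$ and a set $J$ of $r$ gates on level $k$ such that $\Delta=\det((\rho_ky_i)_v)_{i\le r,\,v\in J}\ne0$. In the $r$th exterior power of $U_{k-1}/U_S$, regard $\rho_{k-1}y_1\wedge\dots\wedge\rho_{k-1}y_r$ as a polynomial in the indeterminates of level $k$. The coefficient of $\prod_{v\in J}\lambda_v$ is $\pm\Delta\bigwedge_{v\in J}\gamma_v$. It is nonzero by the hypothesis on $W_k$. So the vectors $\rho_{k-1}y_i$ are independent modulo $U_S$.

(c) By (b) with $S=\emptyset$, we have $R_{k-1}(t)\ne0$. So some step before time $t$ visits level $k-1$. Let the last such step be step $s-1$, visiting $v$. By (a), $R_{k-1}(t)+\FF u_v\subset R_{k-1}(s)$. By (b) with $S=\{v\}$, the left side has dimension at least $r+1$.
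\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the constructions. An $(m,h)$-perceptron with $m\ge n$ is itself a KAN of width $m$, with neurons $g_v$.

In any layered network, for $v$ on level $k$, one can add a multiple of $\sigma(g_v)$ to a register using the $n$ input registers and $k-1$ spare ones. For $k=1$, change the inputs by an invertible affine map so that one of them is $g_v$, perform the addition, and change back. For $k>1$, accumulate $g_v$ in a spare register by induction, perform the addition, and reset that register. Accumulating $f$ in this way takes width $n+h$.

For a graph network, follow an optimal pebbling. Keep the inputs and the values $o_a$ at pebbled vertices. One more register allows $g_{a^+}$ and $g_{a^-}$ to be held together while $a$ is being pebbled.

For the lower bounds, take a formal KAN of width $w$ representing $f$, and the sequence $(V_t)$ of Lemma~\ref{lem:play}.

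\paragraph{A common step for (i) and (ii).} The vector $\gamma_{\mathrm{out}}\in R_h(T)$ has all its coordinates in $U_h$ nonzero, and there are at least two of them. By Lemma~\ref{lem:rank}(a), until $d_h$ reaches $2$ the space $R_h$ is zero or a coordinate line. So there is a first time $t_1$ with $d_h(t_1)=2$, and $R_h(t_1)$ is spanned by basis vectors. Later steps can add only basis vectors. Hence $\sum_{t\ge t_1}R_h(t)$ is spanned by basis vectors, and since it contains $\gamma_{\mathrm{out}}$,
\begin{equation}
\label{eq:all}
\sum_{t\ge t_1}R_h(t)=U_h .
\end{equation}

\paragraph{Proof of (i).} The case $m=n$ is trivial, so let $r=\min\{h,m-n\}\ge1$. We must show $w\ge n+r$.

Since $r+1\le m$, Lemma~\ref{lem:rank}(c) applies to up to $r$ rows. Starting from $d_h(t_1)=2$, it shows for $k=h,\dots,2$ that $d_k\ge\min\{r,h-k+2\}$ at some time not later than $t_1$. So there is a first time $t_0\le t_1$ with $d_2(t_0)\ge r$. Step $t_0-1$ visits level $2$. By (P3), $V_{t_0}$ is then a sum of at most $w$ lines and planes, with all the planes on levels $\ge2$.

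List the distinct gates of level $1$ that are visited from time $t_0$ on, in order of first visit. Let $S$ consist of the first $n$ of them, or of all of them if there are fewer. We claim that
\begin{equation}
\label{eq:key}
w\ \ge\ \dim\bigl(R_1(t_0)+U_S\bigr).
\end{equation}
Call a gate \emph{collapsed} if it lies in $S$ or on a level $\ge2$. Define $\pi$, with values in $U_0\oplus U_1$, by $\pi u_v=\lambda_v\pi\gamma_v$ for collapsed $v$, and let $\pi$ fix all other basis vectors. The plane of a collapsed gate has image of dimension at most one, so $\dim\pi V_{t_0}\le w$. As in Lemma~\ref{lem:rank}(a), a visit to a collapsed gate does not enlarge $\pi V_t$. From time $t_0$ until every gate of $S$ has been visited, all visits are of this kind. Therefore $\pi V_{t_0}$ contains $\gamma_v$ for each $v\in S$. These are $|S|$ independent vectors of $U_0$, by the hypothesis on $W_1$. The $U_1$-component of $\pi$ is $\rho_1$ followed by deletion of the coordinates in $S$. So the image of $\pi V_{t_0}$ in $U_1$ has dimension $\dim(R_1(t_0)+U_S)-|S|$. Adding the two counts gives \eqref{eq:key}.

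If $|S|=n$, then $r+|S|\le m$. Lemma~\ref{lem:rank}(b) with $k=2$ and \eqref{eq:key} give $w\ge r+n$.

If $|S|<n$, no gate of level $1$ outside $S$ is visited from time $t_0$ on. With $V^*=\sum_{t\ge t_0}V_t$ we thus have $\rho_1V^*\subset R_1(t_0)+U_S$. By \eqref{eq:all}, $\dim\rho_hV^*=m$. The matrices $W_2,\dots,W_h$ are invertible, so repeated use of Lemma~\ref{lem:rank}(b), with no columns deleted, gives $\dim\rho_1V^*=m$. By \eqref{eq:key}, $w\ge m\ge n+r$.

\paragraph{Proof of (ii).} For $k\ge2$ the rows of $W_k$ have disjoint supports of size two, so they stay independent when one column is deleted. Starting from $d_h(t_1)=2$, Lemma~\ref{lem:rank}(c) gives a time at which $d_1\ge h+1$. Since $d_1\le w$, the claim follows.

\paragraph{Proof of (iii).} We turn $(V_t)$ into a pebbling. A visit to $a^+$ or $a^-$ is called a visit to the vertex $a$. It \emph{touches} $a$ and the predecessors of $a$. For each visit, at step $t$ to gate $v$, fix a nonzero vector $y_t=\alpha_t\gamma_v+\beta_tu_v\in V_t$. Choose $\lambda\in\KK$ such that $2\alpha_t\pm\lambda\beta_t\ne0$ for all these $t$.

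For each vertex $b$, define a linear functional $\mu_b$ on $U$ by
\[
\mu_b(u_{b^\pm})=1,\qquad \mu_b(u_{a^\pm})=\pm\lambda\quad\text{if }b\to a,
\]
and let it vanish on all other basis vectors. Then $\mu_b(u_{a^+}+u_{a^-})$ is $2$ for $a=b$ and $0$ otherwise. Hence $\mu_b(\gamma_{a^\pm})$ is $2$ if $b\to a$ and $0$ otherwise. Two facts follow.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item If a visit does not touch $b$, then $\mu_b$ vanishes on its plane.
\item If step $t$ visits a successor of $b$, then $\mu_b(y_t)=2\alpha_t\pm\lambda\beta_t\neq0$.
\end{enumerate}

Call $b$ \emph{live at time $t$} if some step $s\ge t$ touches it and the first such step visits a successor of $b$. One step can play this role for at most two vertices. So if $\nu$ vertices are live, we can select $q\ge\nu/2$ of them, $b_1,\dots,b_q$, whose first touching steps satisfy $s_1<\dots<s_q$. Write $y_{s_j}=y'_j+y''_j$, where $y'_j\in V_t$ and $y''_j$ lies in the sum of the planes visited at steps $t,\dots,s_j-1$. By (1) and (2),
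\[
\mu_{b_j}(y'_j)\ne0,\qquad \mu_{b_i}(y'_j)=0\quad(i>j).
\]
So the functionals $\mu_{b_j}$ are independent on $V_t$. By (P3), $\nu\le2\dim V_t\le4w$. Also, no vertex is live at time $0$, because every $\mu_b$ vanishes on $U_0$.

Now keep pebbles exactly on the live vertices. A discard does not change them. Just before a visit to $a$, all predecessors of $a$ are live, so $a$ may be pebbled. After the visit, no vertex other than $a$ has become live, and we remove the pebbles no longer needed. This uses at most $4w+1$ pebbles. The sink is visited at some step, by (1) and because $\mu_{\mathrm{sink}}(\gamma_{\mathrm{out}})=2$. Hence $\peb(G)\le4w+1$.
\end{proof}

\begin{corollary}[Strict width hierarchy]
For all $w>n\ge2$ there is a KAN of width $w$ with entire edge functions whose output agrees on no open set with that of a smooth KAN of width $w-1$, of any depth.
\end{corollary}

\begin{proof}
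Apply Theorem~\ref{thm:main}(i) to a GELU perceptron with $m=w$ and $h=\max\{2,w-n\}$. Lemmas~\ref{lem:examples} and~\ref{lem:generic} supply the hypotheses.
\end{proof}

\begin{corollary}[Worst case for $N$ operations]
\label{cor:worst}
Let $n\ge2$, and let the operations be $+,-,\times$ and any smooth univariate functions, at least one of them rigid. Over trees with at most $N$ internal nodes,
\[
\max\{n,\ \log_2N-3\}\ \le\ \max_f\wid(f)\ \le\ n+\log_2(N+1)+1 .
\]
Over circuits with at most $N$ operations, $\max_f\wid(f)=\Theta(n+N/\log N)$.
\end{corollary}

\begin{proof}
A tree has at most $N+1$ leaves. Evaluating the larger subtree first uses at most $1+\log_2(N+1)$ registers besides the inputs \cite{ershov}. Each operation can be performed in the registers holding its arguments, with $ab=\frac14(a+b)^2-\frac14(a-b)^2$ for products. Conversely, a binary tree network of height $h$ in $x_1,x_2$ without biases has $2^{h+3}-5$ operations. For $N\ge16$ apply Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:generic} with $h=\lfloor\log_2N\rfloor-3$. For smaller $N$ the lower bound is just $n$.

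For circuits we use two published facts about acyclic graphs with at most $N$ vertices and in-degrees at most $2$. Every vertex can be pebbled with $O(N/\log N)$ pebbles \cite{hpv}, and in some such graph some vertex needs $\Omega(N/\log N)$ \cite{ptc}. The first gives the upper bound, with one register per pebble and two for evaluating a gate. For the lower bound, let $G$ consist of the hard vertex and all vertices with a path to it. A graph network on $G$ in $x_1,x_2$ has $O(N)$ operations, and Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:generic} apply.
\end{proof}

\subsection{A lower bound for stable approximation}

\begin{corollary}
\label{cor:stable}
Let $f$ be as in Theorem~\ref{thm:main}, let $w$ be smaller than the lower bound given there, and let $L\ge1$. There are an integer $r$ and constants $c,C>0$ with the following property. If a KAN has width at most $w$, depth at most $L$, and $C^{r+1}$ edges whose derivatives of orders $1,\dots,r+1$ are bounded by $M\ge1$, then
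\[
\lVert f-\KAN\rVert_{C^0([0,1]^n)}\ \ge\ c\,M^{-C}.
\]
\end{corollary}

\begin{proof}
After padding with identity and zero edges, the shape is $(n,w,\dots,w,1)$ with depth $L$. Let $x^0$ be the centre of the cube, and let $\theta$ be the countable list of coefficients of the edges of a formal KAN of this shape. For $|\alpha|\ge1$, let $Q_\alpha(\theta)$ be the coefficient of $(x-x^0)^\alpha$ in its output minus that in $f$. This is a polynomial in the edge coefficients of order at most $|\alpha|$.

By Theorem~\ref{thm:main} the $Q_\alpha$ have no common complex zero. Over $\CC$, a proper ideal of polynomials in countably many variables always has a zero \cite{lang}. Hence $1=\sum_{|\alpha|\le r}H_\alpha Q_\alpha$ for some $r$ and some polynomials $H_\alpha$. In these we may set all coefficients of order greater than $r$ to zero.

Substitute the Taylor coefficients of the given edges at the neuron values at $x^0$. We obtain $\max_{|\alpha|\le r}|Q_\alpha(\theta)|\ge c_1M^{-C_1}$. So on the cube of radius $\tau\le\frac12$ about $x^0$, the Taylor polynomial of degree $r$ of $\KAN-f$ has supremum norm at least $c_2\tau^rM^{-C_1}$. By the chain rule, the remainder is at most $c_3\tau^{r+1}M^{C_2}$. Taking $\tau=c_4M^{-C_1-C_2}$ with $c_4$ small proves the claim.
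\end{proof}

\begin{remark}[Polynomial growth is also sufficient]
Every $\sigma$-network can be approximated to error $O(\eta)$ in width $n+2$, at a depth independent of $\eta$, with slopes polynomial in $1/\eta$. Use two work registers. To add $c\,\sigma(g_v)$ to one of them, multiply the other by $\eta$ and add $g_v$ to it with error $O(\eta^2)$, by induction on $v$. Add $c\,\sigma$ of the result to the first register. Then subtract $g_v$ with the same accuracy and divide by $\eta$. Both registers end within $O(\eta)$ of the intended values, and only linear edges depend on $\eta$. So for $w\ge n+2$ and large $L$, the power of $M$ in Corollary~\ref{cor:stable} cannot be removed.
\end{remark}

\section{Verification of (A1) and (A2)}
\label{sec:verify}

\subsection{Examples of rigid activations}

\begin{lemma}
\label{lem:examples}
The following functions are rigid:
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
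\item the Gaussian distribution function $\Phi$, the error function, and $\mathrm{GELU}(t)=t\,\Phi(t)$;
\item every real-analytic $\sigma$ such that $t,\sigma,\sigma',\dots$ are algebraically independent over $\CC$, for example $1/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\phi=\Phi'$. It is transcendental over $\CC(t)$. By Liouville's theorem $\Phi$ is not elementary \cite{rosenlicht}, so it is transcendental over $\CC(t,\phi)$. Thus $\mathcal M=\CC(t,\phi,\Phi)$ is a field of rational functions in three variables, on which
\[
\frac d{dt}=\partial_t-t\phi\,\partial_\phi+\phi\,\partial_\Phi .
\]
The derivations $A=-\phi\,\partial_\phi-\Phi\,\partial_\Phi$ and $B=\partial_\Phi$ commute with $d/dt$ and satisfy $[A,B]=B$. Also $B\Phi=1$ and $B(t\Phi)=t$. The error function is obtained from $\Phi$ by affine changes of argument and value.

(2) On $\mathcal M=\CC(t,\sigma,\sigma',\dots)$ put $A\sigma^{(j)}=-\sigma^{(j)}$ for $j\ge0$, $B\sigma=1$, and $B\sigma^{(j)}=0$ for $j\ge1$. The required identities hold on generators. The example $1/\Gamma$ follows from H\"older's theorem \cite{holder}.
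\end{proof}

\subsection{Generic transversality}

\begin{lemma}
\label{lem:generic}
Let $n\ge2$ and let $\sigma$ be nonconstant and real-analytic. In each family of Definition~\ref{def:net}, with $m\ge2$ for perceptrons, \textup{(A2)} holds for almost all parameters. This remains true if only $x_1,x_2$ are used and all biases are zero. For perceptrons, the condition on minors also holds for almost all parameters.
\end{lemma}

\begin{proof}
Fix gates $v'<v$. The quantity $\partial_1g_v\,\partial_2g_{v'}-\partial_2g_v\,\partial_1g_{v'}$ is analytic in the parameters. So it suffices to find one point $x$ and one choice of parameters, possibly with zero weights, at which it is nonzero.

In a perceptron or binary tree, there are disjoint downward paths from $v$ and $v'$ to level $1$. Give their edges weight $1$, feed $x_1$ to one path and $x_2$ to the other, and set all other parameters to zero. Then $g_v$ and $g_{v'}$ are nonconstant functions of different variables. In a graph network, first choose $\ell_{v'}$ and then $\ell_v$ to prescribe the two gradients at the origin. Finally, each minor is a nonzero polynomial in the weights.
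\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{What is proved}

The width of a smooth representation depends on the operations as well as on how they are wired. For $n\ge2$:
\begin{center}
\begin{tabular}{lcc}
\toprule
Target & $+,-,\times,\sin,\cos,\exp$ only & with a rigid activation\\
\midrule
generic $(m,h)$-perceptron, $m\ge n$, $h\ge2$ & $\le n+2$ & $\min\{m,n+h\}$\\
worst tree with $N$ operations & $\le n+2$ & $\Theta(n+\log N)$\\
worst circuit with $N$ operations & $\le n+2$ & $\Theta(n+N/\log N)$\\
\bottomrule
\end{tabular}
\end{center}
For a generic GELU perceptron, nothing improves on the better of layer-by-layer and depth-first evaluation. The hard trees and circuits depend on two variables, so they satisfy the compositional sparsity hypothesis of \cite{tankman} with $s=2$.

\subsection{Open questions}

\begin{itemize}[leftmargin=*]
\item \emph{Elementary activations with complex singularities.} Neither theorem covers $\tanh$, softplus or SiLU. We do not know whether their networks have bounded width.
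\item \emph{Finite smoothness.} The order $r$ in Corollary~\ref{cor:stable} depends on the depth. By \eqref{eq:KA}, continuity is not enough for the lower bounds. We do not know whether one finite order works for all depths.
\item \emph{Depth at width $n+2$.} Theorem~\ref{thm:narrow} gives no useful depth bound. Is depth polynomial in $N$ possible for trees? Can the width be lowered to $n+1$ when $\sin$ is present?
\end{itemize}

\subsection{Connection to space-bounded computation}

Cook et al.\ \cite{cmwbs} conjectured that pebbling is essentially the most space-efficient way to evaluate a tree over a finite alphabet. Cook and Mertz \cite{cookmertz} disproved this by reusing occupied registers. Williams \cite{williams} then showed that Boolean circuits of size $N$ can be evaluated in space $\sqrt N\operatorname{polylog}N$, far below the worst-case pebbling number. In smooth real computation both behaviours occur. The addition theorem of the exponential lets occupied registers be reused without limit. For rigid gates, Theorem~\ref{thm:main} shows that pebbling is optimal up to a constant factor on every graph network. These bounds concern real registers and imply nothing about Boolean space.

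\end{document}
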